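# Federated Minimax Learning over Simplices in $\tilde O(\epsilon^{-2/3})$ Rounds by Learned Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the number of communication rounds needed to solve a federated convex-concave minimax problem whose variables are probability vectors. For general smooth objectives, the best known bound is $\tilde O(\delta/\epsilon)$, where $\delta$ measures the difference between local and global Hessians. We show that this rate is not optimal. We start from the gradient tracking correction of FedGDA-GT and add a linear term that is learned from past tracking errors. When the Hessian difference is $\rho$-Lipschitz, the resulting algorithm, FedLGT, reaches duality gap $\epsilon$ in $\tilde O(((\delta+\rho)/\epsilon)^{2/3})$ rounds of gradient-sized messages. For $\rho=O(\delta)$, this is optimal up to logarithms among deterministic protocols with polynomially many local gradient steps. For objectives that are only $L$-smooth, we obtain $\tilde O((L/\epsilon)^{5/6})$ rounds under arbitrary heterogeneity. Finally, we show that $m$ agents with i.i.d. data and generalized linear losses reach the statistical accuracy of the pooled sample in $\tilde O(m^{1/3})$ rounds.

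## 1 Introduction

In many minimax learning problems, both players choose probability vectors. Examples are mixed strategies in games, and ensembles trained against the worst mixture of domains [2, 3]. The dimension $d$ is often large, so one seeks guarantees that depend on it only through $\log d$.

The standard method is Mirror Prox [4], which needs $O(L\log d/\epsilon)$ gradients of an $L$-smooth objective. In the federated setting, each gradient costs a round of communication. Local computation replaces $L$ by a similarity constant $\delta$ [5], but leaves the factor $1/\epsilon$ unchanged. In Euclidean geometry, linear dependence on $\delta$ is unavoidable for a broad class of methods [6]. On simplices, the rate $\tilde O(\epsilon^{-2/3})$ was recently obtained for bilinear games [7], by learning the fixed payoff matrix. To the best of our knowledge, it has remained open whether the $1/\epsilon$ rate can be improved for general nonlinear objectives, and what the optimal rate is.

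We approach this question through the main idea of FedGDA-GT, the algorithm of Sun and Wei [1]. There, an agent shifts its local descent-ascent operator so that it agrees with the global operator at the last synchronized point. The remaining error is proportional to the distance moved. Our observation is that this error is also a measurement: it equals the unknown Hessian difference applied to a known direction. On a simplex, such measurements let us learn the Hessian difference faster than it changes along a suitably chosen trajectory.

### 1.1 Related work

**Centralized minimax learning.** The closest work is that of Karmarkar, O'Carroll and Sidford [7] on matrix games. We borrow three of their ideas: the payoff matrix has bounded Frobenius norm after entropic rescaling, regularization should scale with the distance moved, and the cost of learning should be amortized over the trajectory. Kornowski and Shamir [8] prove the matching lower bound for matrix-vector queries. For nonlinear problems, Newton proximal extragradient attains $\epsilon^{-2/3}$ using full Hessians [12]. Its quasi-Newton variant learns the Hessian online, with Euclidean guarantees that improve on $1/\epsilon$ only at a polynomial cost in $d$ [13].

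**Distributed and federated minimax learning.** Tracking corrections were used for minimization in DANE, SCAFFOLD and FedLin [9, 10, 11]. Sun and Wei [1] show that they remove the bias of local descent-ascent steps. Methods under similarity appear in [5, 6]. Lan and Zhang [21] obtain $O(\epsilon^{-1/2})$ rounds in the special case where the max player only reweights the agents and the server sees each agent's gradient.

**Other tools.** Our outer iteration is a level method [14, 15], and our dyadic representation of a drifting matrix follows ideas from dynamic regret [16]. Section 3.3 uses the potential function of smooth fictitious play [17], together with Gaussian smoothing as in parallel convex optimization [18, 19].

### 1.2 Our contributions

The paper makes four contributions: (1) a lower bound of $\tilde\Omega((\delta/\epsilon)^{2/3})$ rounds, which extends [8] to local updates and unlimited messages [see Section 3.1]; (2) an algorithm that attains this rate for nonlinear objectives with Lipschitz Hessian difference, and converges linearly under entropic regularization [see Section 3.2]; (3) a polynomial improvement over Mirror Prox without any assumption on third derivatives [see Section 3.3]; (4) a reduction from $\tilde O(m^{1/2})$ to $\tilde O(m^{1/3})$ in the rounds that similarity-based methods need for statistical accuracy [see Section 4].

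**Notations.** $\Delta_d$ is the probability simplex, with $d\ge3$. Square roots, squares, logarithms and maxima of vectors are taken entrywise, and $\circ$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $h(z)=\sum_jz_j\log z_j$ for the negative entropy, and $\mathrm H(u,z)=\|\sqrt u-\sqrt z\|$ for the Hellinger distance. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the problem parameters.

## 2 Problem Setup

The $m$ agents solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big\{f(x,y)=\frac1m\sum_{i=1}^mf_i(x,y)\Big\},$$
where each $f_i$ is twice continuously differentiable and $\mathcal X,\mathcal Y$ are compact convex subsets of simplices. We rescale each player's total mass to $1/2$, so that $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\Delta_d$. After unused coordinates are deleted, $\mathcal Z$ contains a positive vector. The quality of a point is its duality gap,
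$$\mathrm{Gap}(\bar x,\bar y)=\max_{y\in\mathcal Y}f(\bar x,y)-\min_{x\in\mathcal X}f(x,\bar y).$$

Let $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1m\sum_iF_i$. In one round, the server broadcasts $O(1)$ vectors in $\mathbb R^d$ and receives the average of one vector from each agent. We count rounds and do not restrict local computation.

The server also knows a *proxy* operator $F_0$. If it is located at agent 1, it can take $F_0=F_1$. It can always take $F_0=0$.

**Definition 1.** An *$\epsilon$-certificate* is a distribution $\pi$ with mean in $\mathcal Z$ such that $\mathbb E_{w\sim\pi}\langle F(w),w-u\rangle\le\epsilon$ for all $u\in\mathcal Z$.

If $f$ is convex-concave on a convex product set containing $\mathcal Z$ and the support of $\pi$, then the mean $(\bar x,\bar y)$ has gap at most $\epsilon$. Indeed,
$$f(\bar x,y)-f(x,\bar y)\le\mathbb E[f(w_x,y)-f(x,w_y)]\le\mathbb E\langle F(w),w-(x,y)\rangle .$$
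Our convergence proofs use only the operator $F$, so they also apply to monotone variational inequalities.

## 3 FedLGT: Federated minimax learning with learned gradient tracking

Let $J(z)$ be the Jacobian of $F-F_0$. Up to signs, it is the difference between the global Hessian and the Hessian of the proxy.

**Assumption 1 (Convex-concave).** $f$ is convex-concave on $\mathcal Z$. In particular, $F$ is monotone.

**Assumption 2 ($\delta$-similarity).** $|J_{jl}(z)|\le\delta$ for all $j,l$ and $z\in\mathcal Z$, where $\delta>0$.

**Assumption 3 (Lipschitz Hessian difference).** $|J_{jl}(z)-J_{jl}(z')|\le\rho\|z-z'\|_1$ for all $j,l$ and $z,z'\in\mathcal Z$.

With $F_0=0$, Assumptions 2 and 3 are smoothness conditions on $f$ and allow arbitrary heterogeneity.

### 3.1 Analysis of local updates

We first show how much local updates can achieve. In a *$K$-local protocol*, $f_1$ is public, and in each round every other agent evaluates its operator at up to $K$ adaptively chosen points. All information is then shared.

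**Proposition 1.** Let $T,K\ge1$ and $d=8(2KT+T+2)$. For every deterministic $K$-local protocol with three agents and $T$ rounds, there is an instance satisfying Assumptions 1–3 with $F_0=F_1$ and $\rho=0$ on which the output has gap at least
$$\frac{c\,\delta}{T^{3/2}\sqrt{\log d}},$$
where $c>0$ is a universal constant.

Thus $\tilde\Omega((\delta/\epsilon)^{2/3})$ rounds are needed whenever $K$ is polynomial in $\delta/\epsilon$.

### 3.2 FedLGT and convergence guarantees

After synchronizing at $z^t$, the server works with the local operator
$$\tilde F^t(w)=\underbrace{F_0(w)-F_0(z^t)+F(z^t)}_{\text{gradient tracking as in [1]}}+B^t(w-z^t).\tag{1}$$
The matrix $B^t$ estimates $J$. It lies in the set $\mathcal B$ of matrices with entries in $[-\delta,\delta]$. Since $J$ drifts, we form the estimate from several matrices $W_\ell$, where $W_\ell$ is erased every $2^\ell$ iterations.

---

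**Algorithm 1** FedLGT

**Require:** a positive $z^0\in\mathcal Z$; numbers $R,\epsilon,\Lambda>0$ and $\mu\ge0$; a power of two $T$.

Set $\kappa=1+\log_2T$ and $C^0=\{u\in\mathcal Z:\mathrm{KL}(u\|z^0)\le R^2\}$. For $t=0,\dots,T-1$:

1. Collect $F(z^t)$, and let $S_t=\mathrm{diag}(\sqrt{z^t})$.
2. Set $W_\ell=0$ for each $0\le\ell<\kappa$ such that $2^\ell$ divides $t$. Project the tuple $(W_\ell)$ in Frobenius norm onto $\{\sum_\ell W_\ell\in S_t\mathcal BS_t\}$. Define $B^t$ by $S_tB^tS_t=\sum_\ell W_\ell$.
3. Without communication, find $w^t$ such that
$$w^t=\arg\min_{u\in\mathcal Z}\big\{\langle\tilde F^t(w^t),u\rangle+\mu h(u)+\lambda_t\mathrm{KL}(u\|z^t)\big\},$$
where $\lambda_t=\Lambda(\alpha_t+R/\sqrt T)$ and $\alpha_t=\mathrm H(w^t,z^t)$.
4. Collect $F(w^t)$ and compute
$$e^t=F(w^t)-\tilde F^t(w^t),\qquad r^t=\frac{S_te^t}{2\alpha_t},\qquad v^t=\frac{\sqrt{w^t}-\sqrt{z^t}}{\alpha_t},$$
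with $r^t=v^t=0$ if $\alpha_t=0$. Add $r^t(v^t)^\top/\kappa$ to every $W_\ell$.
5. Let $c_t(u)=\langle F(w^t)+\mu\log w^t,w^t-u\rangle$. If $\max_{u\in C^0}\min_{s\le t}c_s(u)\le\epsilon$, return a distribution $\pi$ on $w^0,\dots,w^t$ with $\max_{u\in C^0}\sum_s\pi_sc_s(u)\le\epsilon$.
6. Otherwise set $C^{t+1}=\{u\in C^t:c_t(u)\ge\epsilon\}$ and $z^{t+1}=\arg\min_{u\in C^{t+1}}\mathrm{KL}(u\|z^0)$.

---

The point in Step 3 exists by Brouwer's theorem, because the minimizer depends continuously on $w^t$. The distribution in Step 5 exists by the minimax theorem. We make no claim about the running time of Step 3.

Our main result is the following.

**Theorem 1.** Suppose Assumptions 1–3 hold. Run Algorithm 1 with $z^0=\arg\min_{\mathcal Z}h$, $R^2=\log d$, $\mu=0$ and $\Lambda=100\kappa(\delta+\rho+\delta/R)$. If
$$\epsilon>4000\,(\delta+\rho)(1+\log_2T)\Big(\frac{\log d}{T}\Big)^{3/2},$$
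then it returns an $\epsilon$-certificate within $2T$ rounds. Hence gap $\epsilon$ is reached in $\tilde O\big(1+((\delta+\rho)/\epsilon)^{2/3}\big)$ rounds.

For $\rho=O(\delta)$, Theorem 1 and Proposition 1 determine the deterministic round complexity up to logarithms. In this regime, nonlinear objectives are no harder than bilinear ones.

Restarting gives a linear rate for regularized problems. For $\mu>0$, let $z^*$ be the entropy-regularized saddle point, that is, the unique solution of
$$z^*=\arg\min_{u\in\mathcal Z}\{\langle F(z^*),u\rangle+\mu h(u)\}.\tag{2}$$

**Theorem 2.** Under Assumptions 1–3, $j$ runs of Algorithm 1 produce a point $z$ with $\mathrm{KL}(z^*\|z)\le4^{-j}\log d$. Each run takes $\tilde O\big(1+((\delta+\rho)/\mu)^{2/3}\big)$ rounds.

### 3.3 Objectives without a Lipschitz Hessian

Mirror Prox does not need Assumption 3. We can also remove it, at the price of a larger exponent, by letting the agents smooth their objectives locally. As in [1], the objectives are now defined on the whole space.

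**Assumption 4 ($L$-smoothness).** On all of $\mathbb R^d$, $f$ is convex-concave, the second partial derivatives of each $f_i$ are at most $L$ in absolute value, and Assumption 2 holds with some $\delta\le L$.

**Theorem 3.** Suppose Assumption 4 holds, $\epsilon\le L$, and $\|F\|_\infty\le G$ on $\mathcal Z$. There is a protocol that finds an $\epsilon$-certificate in
$$\tilde O\Big(\sqrt{L/\epsilon}+(L/\epsilon)^{1/6}(\delta/\epsilon)^{2/3}\Big)$$
rounds, where $G$ appears only in logarithms. In each round, every agent returns one exact Gaussian average of its operator.

With $F_0=0$ and $\delta=L$, this is $\tilde O((L/\epsilon)^{5/6})$ rounds under arbitrary heterogeneity. The protocol is given in Appendix C.

## 4 Generalization bounds with few rounds

We now let $f_i$ be the empirical risk on $n$ samples, where all $mn$ samples are i.i.d. Consider losses of the form
$$l(x,y;\xi)=\phi_\xi(\langle a_\xi,x\rangle,\langle b_\xi,y\rangle),\qquad\|a_\xi\|_\infty,\|b_\xi\|_\infty\le1 .$$
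For example, $a_\xi$ may list the predictions of the members of an ensemble, and $b_\xi$ the memberships of the sample in various groups.

**Theorem 4.** Suppose each $\phi_\xi$ is convex-concave on $[-1,1]^2$, with partial derivatives of orders $0$ through $4$ bounded by one. With probability at least $1-\omega$, Algorithm 1 with $F_0=F_1$ finds a point whose duality gap for the population risk is
$$O\Big(\sqrt{\log(d/\omega)/(mn)}\Big)$$
in $\tilde O(m^{1/3})$ rounds.

The $\tilde O(\delta/\epsilon)$ guarantee gives $\tilde O(m^{1/2})$ rounds for the same accuracy.

## 5 Conclusion

We showed that the errors of gradient tracking carry enough information to improve the $1/\epsilon$ round complexity of federated minimax learning over simplices. When $\rho=O(\delta)$, the optimal deterministic rate is $\tilde\Theta((\delta/\epsilon)^{2/3})$. Under smoothness alone we proved the exponent $5/6$, and we do not know whether it is optimal. Lower bounds for randomized protocols and efficient implementations of the local step are not addressed here.

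## Appendix A Proof of Proposition 1

We split a chain like that of [8] between two agents. Let $k=T+1$, $n=d/4$ and $\mathcal X=\mathcal Y=\frac12\Delta_{2n}$. For $x=(x^+,x^-)$, put $\tilde x=2(x^+-x^-)$, and define $\tilde y$ likewise. Both range over the unit $\ell_1$ ball of $\mathbb R^n$. Let $M=\sqrt{2k\log(8n^2)}$ and $\beta=\delta/(12M)$. Set $f_1=0$ and
$$f_2=3\beta\Big[\sum_{s=1}^k\langle q_s,\tilde y\rangle\langle p_{s-1},\tilde x\rangle-\frac{\langle p_0,\tilde x\rangle}{\sqrt{2k}}\Big],\qquad f_3=-3\beta\sum_{s=1}^k\langle q_s,\tilde y\rangle\langle p_s,\tilde x\rangle .$$

We choose the vectors while simulating the protocol. First we choose $p_0$. In round $t$ we choose $q_t$, answer the queries of agent 2, choose $p_t$, and answer the queries of agent 3. These answers use the sums truncated at $s=t$. After the output is announced, we choose $q_k$ and then $p_k$.

Each new $p_s$ must be orthogonal to the earlier $p$'s and to the vectors $\tilde x$ of all queries and outputs so far. The same rule applies to $q_s$ and $\tilde y$. Both factors of every omitted term then vanish at the query, so the answers are correct for the final instance.

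Each choice involves at most $n/2$ linear equations. We take a vertex of the section of $[-1,1]^n$ that they define, and multiply it by an independent random sign. A vertex has at least $n/2$ entries equal to $\pm1$, so its squared norm is at least $n/2$.

Every entry of $\sum_sq_sp_{s-1}^\top$ and of $\sum_sq_sp_s^\top$ is a sum of $k$ martingale differences bounded by one. By Azuma's inequality, all $2n^2$ entries lie in $[-M,M]$ with probability at least $1/2$. Fix such signs. All second derivatives of the $f_i$ are then constants bounded by $12\beta M=\delta$.

Define $x',y'$ by
$$\tilde x'=\frac1{\sqrt{2(k+1)}}\sum_{s=0}^k\frac{p_s}{\|p_s\|^2},\qquad\tilde y'=\frac1{\sqrt{2k}}\sum_{s=1}^k\frac{q_s}{\|q_s\|^2}.$$
These vectors have Euclidean norm at most $1/\sqrt n$, so they are feasible. The output $(x,y)$ satisfies $\langle p_k,\tilde x\rangle=0$, and telescoping gives $f(x,y')=0$. On the other hand, $f(x',y)=-\beta/(2\sqrt{k(k+1)})$. Hence the gap is at least $\delta/(24M(T+2))$. ∎

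## Appendix B Convergence analysis of FedLGT

### B.1 Technical lemmas

For $u,z\in\Delta_d$, we use the standard relations
$$\mathrm H(u,z)^2\le\mathrm{KL}(u\|z),\qquad\|u-z\|_1\le2\mathrm H(u,z),$$
and the identity
$$u-z=2\sqrt z\circ(\sqrt u-\sqrt z)+(\sqrt u-\sqrt z)^2.\tag{3}$$

Let $\psi$ be $h$ plus an affine function. Let $u^*$ minimize $\psi$ over a compact convex subset of $\Delta_d$ that contains a positive vector. Then $u^*$ is positive, and first-order optimality gives
$$\psi(u)\ge\psi(u^*)+\mathrm{KL}(u\|u^*)\tag{4}$$
for every $u$ in that set.

**Lemma 1.** The points $z^t$ are positive. For indices $t_0<t_1<\dots<t_j$,
$$\sum_{i=1}^j\mathrm{KL}(z^{t_i}\|z^{t_{i-1}})\le R^2.$$

*Proof.* If Step 5 does not stop, some $u\in C^0$ satisfies all the constraints $c_s\ge\epsilon$ strictly. Moving $u$ slightly toward $z^0$ gives a positive point of $C^{t+1}$, so $z^{t+1}$ is positive. For $s<t$ we have $z^t\in C^s$. Thus (4) gives $\mathrm{KL}(z^t\|z^s)\le\mathrm{KL}(z^t\|z^0)-\mathrm{KL}(z^s\|z^0)$, and the sum telescopes. ∎

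Appendix C needs a weaker form of Assumption 3. For $p\in\Delta_d$, let $\|M\|_{(p)}^2=\sum_{j,l}p_jp_lM_{jl}^2$. The condition is
$$\|J(z)-J(z')\|_{(p)}\le\rho\|z-z'\|_1+\zeta\quad\text{for all }z,z'\in\mathcal Z.\tag{5}$$
Assumption 3 implies (5) for every $p$, with $\zeta=0$. We write
$$\beta=\delta+\rho,\qquad Q=\delta+\beta R+\zeta\sqrt T .$$

The next lemma bounds the normalized tracking errors.

**Lemma 2.** Suppose Assumption 2 holds and (5) holds for all $p\in C^0$. If Algorithm 1 performs $T$ iterations, then
$$\sum_t\|r^t\|^2\le36\kappa^2\Big(Q^2+\beta^2\sum_t\alpha_t^2\Big).$$

*Proof.* Let $\bar J^t\in\mathcal B$ be the average of $J$ over the segment $[z^t,w^t]$, and put $\Theta_t=S_t\bar J^tS_t$. By (1),
$$e^t=(\bar J^t-B^t)(w^t-z^t).\tag{6}$$
By (3), $w^t-z^t=2\alpha_tS_tv^t+\alpha_t^2(v^t)^2$. The entries of $\bar J^t-B^t$ are at most $2\delta$ in absolute value, and $\|(v^t)^2\|_1\le1$. Therefore
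$$r^t=\Big(\Theta_t-\sum_\ell W_\ell\Big)v^t+\nu^t,\qquad\|\nu^t\|\le\delta\alpha_t,\tag{7}$$
where the $W_\ell$ are taken after Step 2.

We next bound the drift of $\Theta_t$. Corresponding points of the segments at times $s$ and $t$ are within $\ell_1$ distance $2(\mathrm H(z^t,z^s)+\alpha_t+\alpha_s)$. Also, $\|S_tMS_t-S_sMS_s\|\le2\delta\,\mathrm H(z^t,z^s)$ for $M\in\mathcal B$. Applying (5) with $p=z^t$ gives
$$\|\Theta_t-\Theta_s\|\le2\beta\big(\mathrm H(z^t,z^s)+\alpha_t+\alpha_s\big)+\zeta.\tag{8}$$

Let $t[\ell]=2^\ell\lfloor t/2^\ell\rfloor$. Define
$$U_\ell^t=\Theta_{t[\ell]}-\Theta_{t[\ell+1]}\quad(\ell<\kappa-1),\qquad U^t_{\kappa-1}=\Theta_0 .$$
Then $\sum_\ell U^t_\ell=\Theta_t$, and $U_\ell^t$ changes only when $W_\ell$ is erased. Consider the nonnegative potential $\sum_\ell\|W_\ell-U^t_\ell\|^2$, taken to be zero before iteration $0$. It changes in three ways.

- Erasing $W_\ell$ at time $t$ increases it by at most $\|U_\ell^t\|^2$.
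- The projection does not increase it, because $(U_\ell^t)_\ell$ lies in the convex set onto which we project.
- By (7), Step 4 changes it by
$$\frac1\kappa\big(2\langle r^t,\nu^t\rangle-\|r^t\|^2\big)\le\frac1\kappa\Big(2\delta^2\alpha_t^2-\frac12\|r^t\|^2\Big).$$

Writing $\Sigma=\sum_t\alpha_t^2$, we obtain
$$\sum_t\|r^t\|^2\le4\delta^2\Sigma+2\kappa\sum_\ell\sum_{t:\,2^\ell\mid t}\|U^t_\ell\|^2.\tag{9}$$

The level $\ell=\kappa-1$ contributes $\|\Theta_0\|^2\le\delta^2$. At a lower level, only odd multiples $t$ of $2^\ell$ contribute, and there $U_\ell^t=\Theta_t-\Theta_{t-2^\ell}$. The corresponding $T/2^{\ell+1}$ intervals $[t-2^\ell,t]$ are disjoint. By (8) and Lemma 1, this level contributes at most
$$16\beta^2(R^2+\Sigma)+4\zeta^2T/2^{\ell+1}.$$
The right side of (9) is therefore at most
$$2\kappa\delta^2+32\kappa^2\beta^2R^2+8\kappa\zeta^2T+36\kappa^2\beta^2\Sigma,$$
which proves the lemma. ∎

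**Lemma 3.** Suppose Assumption 2 holds and (5) holds for all $p\in C^0$. If $\Lambda=100\kappa Q/R$ and $\epsilon>2000\kappa QR^2/T^{3/2}$, then Algorithm 1 returns at Step 5 in one of its $T$ iterations.

*Proof.* Suppose it does not. Let $D_t=\mathrm{KL}(z^{t+1}\|z^t)$ and $s_t=\|r^t\|/\Lambda$. The optimality condition in Step 3 gives
$$\langle\tilde F^t(w^t)+\mu\log w^t,w^t-z^{t+1}\rangle\le\lambda_t\big(D_t-\mathrm{KL}(w^t\|z^t)\big)\le\lambda_t(D_t-\alpha_t^2).$$

By (6), $\|e^t\|_\infty\le4\delta\alpha_t\le\lambda_t/2$. Also $\|S_te^t\|=2\alpha_t\Lambda s_t\le2\lambda_ts_t$. Thus (3) gives, for every $u\in\mathcal Z$,
$$|\langle e^t,u-z^t\rangle|\le\lambda_t\Big(4s_t\mathrm H(u,z^t)+\frac12\mathrm H(u,z^t)^2\Big).$$
We apply this with $u=w^t$ and $u=z^{t+1}$. We also use $4s_t\alpha_t\le\alpha_t^2/4+16s_t^2$ and $4s_t\sqrt{D_t}\le D_t/2+8s_t^2$. With $X_t=2D_t+24s_t^2$, the result is
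$$\epsilon\le c_t(z^{t+1})\le\lambda_t\big(X_t-\alpha_t^2/4\big).\tag{10}$$

In particular, $\alpha_t^2\le4X_t$. Since $\Lambda\ge100\kappa\beta$, Lemmas 1 and 2 imply
$$\sum_tX_t\le2R^2+0.0864\Big(R^2+4\sum_tX_t\Big),$$
so $\sum_tX_t\le4R^2$. Some $t$ therefore has $X_t\le4R^2/T$, and hence $\alpha_t\le4R/\sqrt T$. For this $t$, (10) gives
$$\epsilon\le20\Lambda R^3/T^{3/2}=2000\kappa QR^2/T^{3/2},$$
a contradiction. ∎

### B.2 Proof of Theorem 1

By (4), $\mathrm{KL}(u\|z^0)\le h(u)-h(z^0)\le\log d$ for all $u\in\mathcal Z$, so $C^0=\mathcal Z$. Condition (5) holds with $\zeta=0$, and $Q\le2\beta R$ because $R\ge1$. By Lemma 3, the algorithm returns a distribution $\pi$. Since $\mu=0$, this is an $\epsilon$-certificate. Each iteration uses two rounds. ∎

### B.3 Proof of Theorem 2

The point $z^*$ in (2) exists by Brouwer's theorem. Its optimality condition and the monotonicity of $F$ give, for every positive $w\in\mathcal Z$,
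$$\langle F(w)+\mu\log w,w-z^*\rangle\ge\mu\langle\log w-\log z^*,w-z^*\rangle\ge\mu\,\mathrm{KL}(z^*\|w).\tag{11}$$
This also shows that $z^*$ is unique. We prove a local version of the theorem.

**Lemma 4.** Suppose $F$ is monotone, Assumption 2 holds, and $\mathrm{KL}(z^*\|z^0)\le R^2$ for a positive $z^0\in\mathcal Z$. Suppose (5) holds for all $p\in\mathcal Z$ with $\mathrm H(p,z^0)\le3R$. Then $j$ runs of Algorithm 1 produce $z$ with $\mathrm{KL}(z^*\|z)\le4^{-j}R^2$. The number of rounds in each run is
$$\tilde O\Big(1+\Big(\frac{\delta+(\delta+\rho)R}{\mu}\Big)^{2/3}+\frac\zeta\mu\Big).$$

*Proof.* Run the algorithm with $\epsilon=\mu R^2/4$. Lemma 3 applies once $T^{3/2}>8000\kappa Q/\mu$, which holds for some $T$ of the stated order. Let $\bar w$ be the mean of the returned distribution. Since $z^*\in C^0$, (11) and convexity give
$$\mu\,\mathrm{KL}(z^*\|\bar w)\le\sum_s\pi_sc_s(z^*)\le\mu R^2/4 .$$
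We restart from the positive point $\bar w$ with radius $R/2$, and repeat. In every run, $C^0$ lies within Hellinger distance $2R$ of $z^*$. It therefore lies within distance $3R$ of the original $z^0$, so (5) continues to apply. ∎

Theorem 2 is the case $z^0=\arg\min_{\mathcal Z}h$, $R^2=\log d$ and $\zeta=0$. ∎

## Appendix C Proof of Theorem 3

The protocol is an implicit form of smooth fictitious play. Each of its steps is a regularized problem, which we solve by Lemma 4.

### C.1 The protocol

Set
$$\Gamma=1+2\log d,\qquad N=\big\lceil\sqrt{5L\Gamma/\epsilon}\,\big\rceil,\qquad a=\frac N{2L},$$
$$P=N^2\Big(\frac GL+d\Big),\qquad\eta=\frac1{2N^2P^2}.$$
Let $\bar z^0=p^0=\arg\min_{\mathcal Z}h$, $b^{-1}=\mathbf 1/d$ and $b^0=\max(b^{-1},p^0)$. For $k=1,\dots,N$, perform the following steps.

1. Put $\sigma^k=N^{-3/2}\sqrt{b^{k-1}}$ and $F^{[k]}(z)=\mathbb EF(z+\sigma^k\circ\xi)$, where $\xi\sim\mathcal N(0,I)$. Define
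$$\Phi_k(s)=ak\,F^{[k]}\Big(\frac{(k-1)\bar z^{k-1}+s}k\Big)+\log b^{k-1}.$$
2. Find $s^k\in\mathcal Z$ such that
$$\max_{u\in\mathcal Z}\big\{\langle\Phi_k(s^k),s^k-u\rangle+h(s^k)-h(u)\big\}\le\eta,\tag{12}$$
and let $p^k$ be the maximizer.
3. Set $\bar z^k=((k-1)\bar z^{k-1}+s^k)/k$ and $b^k=\max(b^{k-1},p^k)$.

The output is the law of $\bar z^N+\sigma^N\circ\xi$.

Each $\Phi_k$ is monotone, and evaluating it takes one round. The vector $b^k$ records the largest weight given so far to each coordinate. The penalty $\log b^{k-1}$ will pay for increases in the smoothing variance.

### C.2 Accuracy

Let $g^0=0$ and $g^k=akF^{[k]}(\bar z^k)$. Define
$$\psi_k(u)=\langle g^k+\log b^{k-1},u\rangle+h(u),$$
whose minimizer over $\mathcal Z$ is $p^k$. Define also
$$V_k=\langle g^k,\bar z^k\rangle-\psi_k(p^k),\qquad\Xi_k(u)=\psi_k(u)-\psi_k(p^k)+\langle\log(b^k/b^{k-1}),u\rangle .$$

By (4), $\Xi_k(u)\ge\mathrm{KL}(u\|p^k)+\langle\log(b^k/b^{k-1}),u\rangle$. The last term is nonnegative. By the Gibbs variational principle, the right side is also at least
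$$-\log\sum_j\frac{p^k_jb_j^{k-1}}{b_j^k}=-\log\sum_j\min(p_j^k,b_j^{k-1})=-\log\big(1-\|b^k-b^{k-1}\|_1\big).$$
Hence, for all $u\in\mathcal Z$,
$$\Xi_k(u)\ge\max\big\{\mathrm{KL}(u\|p^k),\ \|b^k-b^{k-1}\|_1\big\}.\tag{13}$$

By (12),
$$\psi_{k+1}(p^{k+1})\ge\psi_k(p^k)+\Xi_k(s^{k+1})+\langle g^{k+1}-g^k,s^{k+1}\rangle-\eta .$$
Moreover, $s^{k+1}-\bar z^{k+1}=k(\bar z^{k+1}-\bar z^k)$ and $s^{k+1}-\bar z^k=(k+1)(\bar z^{k+1}-\bar z^k)$. It follows that
$$V_{k+1}\le V_k-\Xi_k(s^{k+1})+\eta+E_k,\tag{14}$$
where $E_0=0$ and, for $k\ge1$,
$$E_k=-ak(k+1)\big\langle F^{[k+1]}(\bar z^{k+1})-F^{[k]}(\bar z^k),\bar z^{k+1}-\bar z^k\big\rangle .$$

To bound $E_k$, let $\theta_j^k\in[0,L]$ be the $j$th diagonal entry of the Jacobian of $F^{[k]}$ at $\bar z^k$. Gaussian integration by parts gives
$$\mathbb E\big[\xi\circ F(\bar z^k+\sigma^k\circ\xi)\big]=\sigma^k\circ\theta^k.\tag{15}$$
We apply the monotonicity of $F$ to $\bar z^{k+1}+\sigma^{k+1}\circ\xi$ and $\bar z^k+\sigma^k\circ\xi$, with the same $\xi$, and take expectations. Since $\sigma^{k+1}\ge\sigma^k$,
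$$E_k\le aN^2\sum_j(\sigma_j^{k+1}\theta_j^{k+1}-\sigma^k_j\theta^k_j)(\sigma_j^{k+1}-\sigma_j^k)\le aN^2L\sum_j\big((\sigma_j^{k+1})^2-(\sigma_j^k)^2\big).$$
The right side equals $\frac12\|b^k-b^{k-1}\|_1$, which is at most $\frac12\Xi_k(s^{k+1})$ by (13).

We now sum (14). Since $V_0\le2\log d$ and $N\eta\le1$,
$$V_N+\frac12\sum_{k=0}^{N-1}\Xi_k(s^{k+1})\le\Gamma.\tag{16}$$
As $h\le0$ and $\log b^{N-1}\le0$, we have $V_N\ge\max_{u\in\mathcal Z}\langle g^N,\bar z^N-u\rangle\ge0$. By (13) and (16), $\|b^{N-1}\|_1\le1+2\Gamma\le3\Gamma$. For $w=\bar z^N+\sigma^N\circ\xi$ and $u\in\mathcal Z$, (15) then gives
$$\mathbb E\langle F(w),w-u\rangle\le\frac\Gamma{aN}+\frac{3L\Gamma}{N^3}\le\frac{5L\Gamma}{N^2}\le\epsilon .$$
Thus the output is an $\epsilon$-certificate.

### C.3 Number of rounds

Let $s_*^k$ solve (2) for the operator $\Phi_k$ with $\mu=1$. We first show that $p^{k-1}$ is close to $s_*^k$ on average.

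Taking $u=s_*^k$ in (12), and using monotonicity and (4), gives $\mathrm{KL}(s^k\|s^k_*)\le\eta$. By Pinsker's inequality, $\|s^k-s^k_*\|_1\le\sqrt{2\eta}$. The point $s_*^k$ minimizes $\Xi_{k-1}(u)+\langle\gamma,u\rangle$, where
$$\gamma=\Phi_k(s_*^k)-\log b^{k-1}-g^{k-1},\qquad\|\gamma\|_\infty\le2aN(G+Ld)=P .$$
By (13),
$$\mathrm{KL}(s^k_*\|p^{k-1})\le\Xi_{k-1}(s^k_*)\le\Xi_{k-1}(s^k)+P\sqrt{2\eta}.$$
Since $P\sqrt{2\eta}=1/N$, (16) implies
$$\sum_{k=1}^N\mathrm{KL}(s_*^k\|p^{k-1})\le2\Gamma+1.\tag{17}$$

Next we verify (5). As the proxy for $\Phi_k$, we use the same formula with $F_0$ in place of $F$. The Jacobian of the difference at $s$ is $aJ^{[k]}(z)$, where $z=((k-1)\bar z^{k-1}+s)/k$ and $J^{[k]}$ is the Gaussian average of $J$.

Fix $z,z'$ and a row $j$ of $M=J^{[k]}(z)-J^{[k]}(z')$. Let $\varphi(\xi)$ be the $j$th entry of
$$(F-F_0)(z+\sigma^k\circ\xi)-(F-F_0)(z'+\sigma^k\circ\xi).$$
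Then $|\varphi|\le\delta\|z-z'\|_1$ and $\mathbb E[\xi_l\varphi(\xi)]=\sigma_l^kM_{jl}$. Bessel's inequality and $b^{k-1}\ge p^{k-1}$ give
$$\sum_lp_l^{k-1}M_{jl}^2\le N^3\delta^2\|z-z'\|_1^2 .$$
The entries of $M$ are at most $2\delta$ in absolute value. Therefore, whenever $\mathrm H(p,p^{k-1})\le3R$,
$$\|M\|_{(p)}\le N^{3/2}\delta\|z-z'\|_1+6\delta R .$$
Since $z-z'=(s-s')/k$, Lemma 4 applies to $\Phi_k$ from the starting point $p^{k-1}$, provided $R^2\ge\mathrm{KL}(s_*^k\|p^{k-1})$. Its constants $(\delta,\rho,\zeta)$ are
$$\big(a\delta,\ \ a\delta N^{3/2}/k,\ \ 6a\delta R\big).$$

We have $|h(s)-h(s')|\le\sqrt{d\|s-s'\|_1}$, by Cauchy–Schwarz and $\int_0^1(1+\log t)^2dt=1$. Hence the left side of (12) at a point $s$ is at most
$$(P+\log d+2aL)\|s-s_*^k\|_1+\sqrt{d\|s-s^k_*\|_1}.$$
For a valid radius $R$, a total of $O(\log(NP(1+R)))$ runs in Lemma 4 therefore ensures (12).

The right radius is unknown, so we try $R=N^{-1/2},2N^{-1/2},4N^{-1/2},\dots$ in turn. We abandon a guess if one of its runs exhausts its iterations, or if the final point fails the test (12). The test takes one round. The last guess $R_k$ satisfies $R_k^2\le1/N+4\,\mathrm{KL}(s_*^k\|p^{k-1})$, so (17) gives $\sum_kR_k^2=O(\Gamma)$. The total number of rounds is
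$$\tilde O\Big(\sum_{k=1}^N\Big[1+(a\delta)^{2/3}\Big(1+\frac{R_kN^{3/2}}k\Big)^{2/3}+a\delta R_k\Big]\Big).$$

By Hölder's inequality,
$$\sum_k(R_k/k)^{2/3}\le\Big(\sum_kR_k^2\Big)^{1/3}\Big(\sum_k1/k\Big)^{2/3}=\tilde O(1),\qquad\sum_kR_k=\tilde O(\sqrt N).$$
Since $a\delta=N\delta/(2L)$, the total is
$$\tilde O\big(N+N^{5/3}(\delta/L)^{2/3}+N^{3/2}\delta/L\big).$$
The last term is at most the second because $\delta\le L$. Substituting $N=\tilde O(\sqrt{L/\epsilon})$ completes the proof. ∎

## Appendix D Proof of Theorem 4

We use the contraction inequality of Maurer [20]. If $\mathcal V\subseteq(\mathbb R^2)^{n'}$ and the functions $\chi_i$ are $\lambda$-Lipschitz, then for independent Rademacher signs,
$$\mathbb E\sup_{v\in\mathcal V}\sum_i\varepsilon_i\chi_i(v_i)\le\sqrt2\,\lambda\,\mathbb E\sup_{v\in\mathcal V}\sum_i(\varepsilon_{i1}v_{i1}+\varepsilon_{i2}v_{i2}).$$

Fix a partial derivative of the loss $l$ of order at most three. It is bounded by one, and it is a $\sqrt2$-Lipschitz function of $(\langle a_\xi,x\rangle,\langle b_\xi,y\rangle)$. For a sample of size $n'$, Massart's lemma gives $\mathbb E\|\sum_i\varepsilon_ia_{\xi_i}\|_\infty\le\sqrt{2n'\log(2d)}$, and likewise for $b_\xi$. The Rademacher complexity of this derivative over $\mathcal Z$ is therefore $O(\sqrt{\log d/n'})$.

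We apply symmetrization, McDiarmid's inequality, and a union bound over the at most $4d^3$ derivatives. With probability at least $1-\omega/2$, the empirical risk and its derivatives up to order three are within $O(\sqrt{\log(d/\omega)/n'})$ of their population values, uniformly on $\mathcal Z$.

We use this bound for the sample of agent 1 and for the pooled sample. On the intersection of the two events, Assumptions 2 and 3 hold with $\delta=\rho=C\sqrt{\log(d/\omega)/n}$ for a universal constant $C$. Theorem 1 with $\epsilon=\delta/\sqrt m$ gives empirical gap $\epsilon$ in $\tilde O(m^{1/3})$ rounds. Finally, $f$ is uniformly within $O(\epsilon)$ of the population risk, so the population gap is also $O(\epsilon)$. ∎
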